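\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}

\title[Importance sampling for the extremal eigenvalue]{Efficiency of Importance Sampling for the Extremal Eigenvalue of the $\beta$-Jacobi Ensemble:\\ a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ma and Wang constructed an importance sampling estimator of $\mathbb P(\lambda_{(n)}>xp_1/(p_1+p_2))$, where $\lambda_{(n)}$ is the largest eigenvalue of the $\beta$-Jacobi ensemble and $x>1$ is fixed. Assuming only $n\ll p_1\ll p_2$ and $\log n\ll\beta p_1$, we show by a short convexity argument that its second moment divided by its squared mean is
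$$\exp\Big\{\Big(\frac{2}{(x-1)^2}+o(1)\Big)\frac{\beta n}{p_1}+o(1)\Big\}.$$
For bounded $\beta$, this proves all three assertions of their efficiency theorem under weaker hypotheses. For unbounded $\beta$, two of the assertions can fail as stated, and we prove them in exactly the cases in which they are true. The only outside result used is the Pr\'ekopa--Leindler inequality.
\end{abstract}

\maketitle

\noindent{\bf Keywords:} importance sampling; $\beta$-Jacobi ensemble; log-concavity.

\noindent{\bf AMS Classification Subjects 2020:} 60F10, 60B20, 65C05.

\section{Introduction}

Several classical tests of multivariate statistics reject when the largest root of a pair of Wishart matrices is large (\cite{Johnstone}). Their significance levels are upper tail probabilities of the largest eigenvalue of the $\beta$-Jacobi ensemble, with $\beta=1,2,4$ for real, complex and quaternion data. For general $\beta>0$ the ensemble is a log-gas at inverse temperature $\beta$, and it can be simulated with the matrix model of Killip and Nenciu (\cite{Killip}). Direct simulation almost never reaches the far tail, so one samples from another measure and reweights.

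Jiang, Leder and Xu (\cite{JLX}) did this for the $\beta$-Laguerre ensemble. They draw $n-1$ eigenvalues from a smaller ensemble and place the last one beyond the threshold, in the spirit of Asmussen and Kroese (\cite{AK}). Ma and Wang adapted the construction to the $\beta$-Jacobi ensemble. In \cite{MW1} they derived asymptotic efficiency from a large deviation principle. In \cite[Theorem 1]{MW} they stated three levels of efficiency under three sets of hypotheses.

The proof in \cite{MW} is the only one of that theorem known to us. Following \cite{JLX}, it evaluates the tail probability and the second moment separately. It takes eight lemmas and a supplement, and uses Stirling expansions of the normalizing constants, exponential moment estimates in the tridiagonal model, a decomposition into four regions, and a large deviation principle.

The present paper rests on the observation that efficiency concerns only the \emph{ratio} of two moments, so neither has to be evaluated. After the largest eigenvalue is integrated out, the ratio compares the $L^2$ and $L^1$ norms of one log-Lipschitz function under a uniformly log-concave measure. One application of the Pr\'ekopa--Leindler inequality then handles all three levels of efficiency, and none of the tools just listed is needed. A separate dilation argument shows that the bound is sharp. It also shows that two assertions of \cite[Theorem 1]{MW} require an additional condition when $\beta$ is unbounded (Remark \ref{counter}).

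Let $\beta>0$, $p_1,p_2\ge n$ and $p=p_1+p_2$. The $\beta$-Jacobi ensemble $\mathcal J_n(p_1,p_2)$ is the random vector in $[0,1]^n$ with density proportional to
\begin{equation}\label{jacobi}
\prod_{1\le i<j\le n}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^n\lambda_i^{r_1-1}(1-\lambda_i)^{r_2-1},\qquad r_k=\frac{\beta(p_k-n+1)}2 .
\end{equation}
We write $G$ for the law of its order statistics $\lambda_{(1)}<\dots<\lambda_{(n)}$. The parameters $\beta,p_1,p_2$ may depend on $n$, and limits are taken as $n\to\infty$. The notations $a\ll b$, $a\sim b$ and $a=O(b)$ mean that $a/b$ tends to $0$, tends to $1$, and is bounded, respectively.

\section{Tail probability estimation}

\subsection{Efficiency in importance sampling}
Let $F_n$ be an unbiased estimator of a probability $P_n\to0$ under a sampling measure $L$, and put
$$R_n=\frac{\mathbb E^L[F_n^2]}{P_n^2}\ge1 .$$
The average of $N$ independent copies of $F_n$ has coefficient of variation $\sqrt{(R_n-1)/N}$. The estimator is \emph{strongly efficient} if $\limsup R_n<\infty$, and \emph{asymptotically efficient} if $\log\mathbb E^L[F_n^2]\sim2\log P_n$; see \cite{AG}.

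\subsection{The estimator for $p\lambda_{(n)}/p_1$}
Fix $x>1$ and set
$$q=\frac{p_1}p,\qquad P_n=\mathbb P(\lambda_{(n)}>qx),\qquad r=\frac{\beta p(x-1)}{2x}.$$
Under the sampling measure $L$ of \cite{MW}, the first $n-1$ coordinates are the order statistics of $\mathcal J_{n-1}(p_1-1,p_2-1)$. Given these, the last coordinate has density
\begin{equation}\label{proposal}
\frac{re^{-r(\lambda-a)}}{1-e^{-r(1-a)}}\mathbf 1_{\{a<\lambda<1\}},\qquad a=(qx)\vee\lambda_{(n-1)}.
\end{equation}
The estimator is $F_n=\frac{\mathrm dG}{\mathrm dL}\mathbf 1_{\{\lambda_{(n)}>qx\}}$, so that $\mathbb E^L[F_n]=P_n$. We work under the single assumption
$${\bf H}:\qquad n\ll p_1\ll p_2\quad\text{and}\quad\log n\ll\beta p_1 .$$

\begin{thm}\label{main}
Fix $x>1$ and assume {\bf H}. Then
\begin{equation}\label{formula}
\log R_n=\Big(\frac2{(x-1)^2}+o(1)\Big)\frac{\beta n}{p_1}+o(1),
\end{equation}
and the following hold.
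\begin{enumerate}
\item $F_n$ is asymptotically efficient.
\item $F_n$ is strongly efficient if and only if $\beta n=O(p_1)$.
\item $R_n\to1$ if and only if $\beta n\ll p_1$. In that case
\begin{equation}\label{tv}
\sup_{A\in\mathcal B([0,1]^n)}\big|L(A)-\mathbb P(A\mid\lambda_{(n)}>qx)\big|\longrightarrow0 .
\end{equation}
\end{enumerate}
\end{thm}

Theorem 1 of \cite{MW} asserts asymptotic efficiency under ${\bf H}_2$, strong efficiency under ${\bf H}_1$, and $R_n\to1$ together with \eqref{tv} under ${\bf H}_0$. Each of these hypotheses consists of the condition $\frac{\log n}n\vee\frac n{p_1}\ll\beta$ and one of the following lines:
\begin{align*}
{\bf H}_0:&\quad \beta np_1^2\ll p_2\quad\text{and}\quad(\beta n)^5\ll(\beta p_1)^3;\\
{\bf H}_1:&\quad \beta np_1^2=O(p_2)\quad\text{and}\quad(\beta n)^5=O((\beta p_1)^3);\\
{\bf H}_2:&\quad np_1\ll p_2\quad\text{and}\quad n\ll p_1 .
\end{align*}
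In \cite{MW} the symbol $O$ means that the ratio has a nonzero limit, which is a special case of our convention.

\begin{cor}[The theorem of Ma and Wang]\label{MWcor}
Fix $x>1$.
\begin{enumerate}
\item Under ${\bf H}_2$, $F_n$ is asymptotically efficient.
\item Under ${\bf H}_1$, $F_n$ is strongly efficient provided $\beta n=O(p_1)$.
\item Under ${\bf H}_0$, $R_n\to1$ and \eqref{tv} holds provided $\beta n\ll p_1$.
\end{enumerate}
Both provisos are necessary. They hold automatically if $\beta$ is bounded or if $p_1=O(n^3)$.
\end{cor}

\begin{proof}
Each hypothesis gives $\beta p_1\ge\beta n\gg\log n$, and ${\bf H}_2$ gives $n\ll p_1\ll p_2$ directly. Under ${\bf H}_0$ or ${\bf H}_1$ we have $(n/p_1)^3=O((\beta n)^{-2})\to0$ and $p_1/p_2=O((\beta np_1)^{-1})\to0$. So {\bf H} holds in each case, and Theorem \ref{main} applies. The last sentence follows from $n\ll p_1$ and from the identity
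\[
\Big(\frac{\beta n}{p_1}\Big)^2=\frac{(\beta n)^5}{(\beta p_1)^3}\cdot\frac{p_1}{n^3}.\qedhere
\]
\end{proof}

\begin{rmk}[A correction]\label{counter}
The provisos are absent from \cite{MW}, and for unbounded $\beta$ they do not follow from the hypotheses. The choice $\beta=p_1=n^6$, $p_2=n^{20}$ satisfies ${\bf H}_0$. The choice $\beta=p_1=n^5$, $p_2=n^{16}$ satisfies ${\bf H}_1$ with either meaning of $O$. In both cases $\beta n/p_1=n$, so $R_n\to\infty$ by \eqref{formula}. Thus assertions (2) and (3) of \cite[Theorem 1]{MW} are false as literally stated, and Corollary \ref{MWcor} covers every sequence of parameters for which they are true. The discrepancy appears to come from \cite[Lemma 8]{MW}, which evaluates exponential moments of linear statistics with coefficients of order $\beta$ without a term for their fluctuations.
\end{rmk}

Section \ref{lemmas} contains three lemmas with their proofs. The efficiency statements are deduced in Section \ref{upper}. Section \ref{lower} is needed only for the lower bound in \eqref{formula} and for the necessity of the conditions.

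\section{Technical lemmas}\label{lemmas}

From now on {\bf H} is in force and $n$ is large. Put
$$\gamma=\frac{\beta p_1}2,\qquad\rho=rq=\gamma\Big(1-\frac1x\Big).$$
Assumption {\bf H} gives
\begin{equation}\label{scales}
q\to0,\qquad\beta n+\log n=o(\gamma),\qquad r_1-1\sim\gamma,\qquad q(r_2-1)\sim\gamma .
\end{equation}
We divide all eigenvalues by $q$, so that the threshold becomes $x$. The ensembles $\mathcal J_n(p_1,p_2)$ and $\mathcal J_{n-1}(p_1-1,p_2-1)$ have the same exponents $r_1,r_2$ in \eqref{jacobi}. Their rescaled order statistics therefore have laws $\mu_n$ and $\mu_{n-1}$, where $\mu_m$ has density proportional to
\begin{equation}\label{mum}
\prod_{i<j}(z_j-z_i)^\beta\prod_{i=1}^me^{-U(z_i)},\qquad z_1<\dots<z_m .
\end{equation}
Here
$$U(y)=-(r_1-1)\log y-(r_2-1)\log\frac{1-qy}{1-q}\quad\text{for }0<y<1/q,$$
and $U=+\infty$ elsewhere. By \eqref{scales}, $U$ is convex, $U(1)=0$, and
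\begin{equation}\label{U}
\frac{U(y)}\gamma\to y-1-\log y,\qquad\frac{U'(y)}\gamma\to1-\frac1y,\qquad U''(y)\ge\frac{r_1-1}{y^2},
\end{equation}
where the limits are uniform on compact subsets of $(0,\infty)$. In particular $U'(x)\sim\rho$.

The first lemma confines the eigenvalues near $1$. Its use of Jensen's inequality is a standard device for log-gases (see \cite{BG}), and a similar comparison of one-particle integrals appears in \cite[Lemma 3.11]{Bloom}.

\begin{lem}\label{confine}
For each fixed $\delta\in(0,1)$ there is $c>0$ such that, for large $n$ and $m\in\{n-1,n\}$,
$$\mu_m\Big(\max_i|z_i-1|\ge\delta\Big)\le e^{-c\gamma}.$$
\end{lem}

\begin{proof}
By \eqref{U} we can fix $c>0$, and then $\eta\in(0,1)$, so that for large $n$ we have $U(1\pm\delta)\ge4c\gamma$, and $U\le c\gamma$ on $J=[1,1+\eta]$. By convexity, $U(y)\ge4c\gamma|y-1|/\delta$ whenever $|y-1|\ge\delta$.

Label the particles in uniformly random order. Given $z_1,\dots,z_{m-1}$, the last one has density proportional to $g(y)=e^{-U(y)}\prod_{i<m}|y-z_i|^\beta$. Let
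$$D=\Big\{y:\ |y-1|\ge\delta\vee\max_{i<m}|z_i-1|\Big\}.$$
For $y\in D$ we have $|y-z_i|\le2|y-1|\le e^{|y-1|}$. Since $\beta n=o(\gamma)$,
$$\int_Dg\le2\int_\delta^\infty e^{-(4c\gamma/\delta-\beta n)t}\dd t\le e^{-3c\gamma}.$$
The average of $\log|y-z_i|$ over $y\in J$ is smallest when $z_i$ is the midpoint of $J$, and it then equals $\log\frac\eta{2e}$. Jensen's inequality gives
$$\int_Jg\ge\eta\,e^{-c\gamma}\Big(\frac\eta{2e}\Big)^{\beta n}=e^{-c\gamma+o(\gamma)}.$$
So $z_m\in D$ has conditional probability at most $e^{-2c\gamma+o(\gamma)}$, uniformly in the other particles. A union bound over the label of the particle farthest from $1$ costs a factor $m=e^{o(\gamma)}$.
\end{proof}

Next we integrate out the largest eigenvalue. Write $\mu=\mu_{n-1}$. For $0<\delta<1\wedge(x-1)$ define
\begin{gather*}
B_\delta=\{z:\ 1-\delta<z_1<\dots<z_{n-1}<1+\delta\},\\
W(z)=\prod_{i=1}^{n-1}(x-z_i)^\beta,\qquad M_k(\delta)=\int_{B_\delta}W^k\dd\mu .
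\end{gather*}

\begin{lem}\label{reduce}
There are constants $K_n>0$, independent of $k$ and $\delta$, such that for each fixed $0<\delta<1\wedge(x-1)$,
$$\mathbb E^L[F_n^k]\sim K_n^k\,M_k(\delta),\qquad k=1,2 .$$
\end{lem}

\begin{proof}
Let $y$ be the largest rescaled coordinate and $z$ the vector of the others. As in \cite{JLX,MW}, we factor \eqref{mum} as
$$\mathrm d\mu_n=A_ne^{-U(y)}\prod_{i=1}^{n-1}(y-z_i)^\beta\,\mathbf 1_{\{y>z_{n-1}\}}\dd y\dd\mu(z).$$
The value of the constant $A_n$ will not matter. By \eqref{proposal}, $\mathrm dL=h(y)\dd y\dd\mu(z)$ in the rescaled variables, where
$$\frac\rho{h(y)}=\big(1-e^{-\rho(1/q-v)}\big)e^{\rho(y-v)}\quad\text{for }v<y<1/q,\qquad v=x\vee z_{n-1}.$$
Put $K_n=A_ne^{-U(x)}/\rho$. Then $\mathbb E^L[F_n^k]=K_n^k\int I_k\dd\mu$, with
$$I_k(z)=\rho\int_v^{1/q}e^{-k(U(y)-U(x))}\Big(\frac\rho{h(y)}\Big)^{k-1}\prod_{i=1}^{n-1}(y-z_i)^{k\beta}\dd y .$$
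Write $y=x+t$ and $b=x-1-\delta$. All the error terms below are uniform in $z$.

For an upper bound, use $U(y)-U(x)\ge U'(x)t$ and $\rho/h(y)\le e^{\rho t}$. Moreover, $y-z_i\le(x-z_i)e^{t/b}$ on $B_\delta$, and $y-z_i\le xe^{t/b}$ everywhere. The resulting exponential in $t$ decays at rate
$$kU'(x)-(k-1)\rho-k\beta(n-1)/b\sim\rho .$$
Integrating over $t>0$ gives $I_k\le(1+o(1))W^k$ on $B_\delta$, and $I_k\le2x^{k\beta n}$ everywhere.

For a lower bound on $B_\delta$, where $v=x$, keep only $0<t<\rho^{-1/2}$. On this range the product is at least $W^k$, we have $\rho/h(y)=(1-o(1))e^{\rho t}$, and \eqref{U} gives $U(y)-U(x)\le(1+o(1))\rho t$. Hence
$$I_k\ge(1-o(1))\,W^k\rho\int_0^{\rho^{-1/2}}e^{-(1+o(1))\rho t}\dd t=(1-o(1))W^k .$$

Thus $\int_{B_\delta}I_k\dd\mu\sim M_k(\delta)$. By Lemma \ref{confine}, the complement of $B_\delta$ contributes at most $2x^{k\beta n}e^{-c\gamma}=e^{-c\gamma+o(\gamma)}$. This is negligible, since $M_k(\delta)\ge b^{k\beta(n-1)}\mu(B_\delta)=e^{o(\gamma)}$.
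\end{proof}

The last lemma is a known reverse H\"older inequality, usually obtained by Herbst's argument (see \cite{AMS} and \cite[Section 1]{Milman}). We prove it by the method of Maurey (\cite{Maurey}; see also \cite{BL}). We use the Pr\'ekopa--Leindler inequality \cite[(1.1)]{BL} in the following form: if $g_0,g_1,g_2\ge0$ are measurable on $\mathbb R^d$ and $g_2(z)g_0(z')\le g_1\big(\frac{z+z'}2\big)^2$ for all $z,z'$, then $\int g_2\int g_0\le(\int g_1)^2$.

\begin{lem}\label{holder}
Let $B\subset\mathbb R^d$ be open and convex, and let $V\in C^2(B)$ satisfy $\operatorname{Hess}V\ge\kappa\,\mathrm{Id}$ with $\kappa>0$. If $W>0$ and $\log W$ is $\Lambda$-Lipschitz on $B$, then
$$\int_BW^2e^{-V}\int_Be^{-V}\le e^{\Lambda^2/\kappa}\Big(\int_BWe^{-V}\Big)^2 .$$
\end{lem}

\begin{proof}
Let $z,z'\in B$ have midpoint $w$, and put $t=|z-w|$. Then $W(z)\le e^{\Lambda t}W(w)$ and $V(z)+V(z')\ge2V(w)+\kappa t^2$. Since $2\Lambda t-\kappa t^2\le\Lambda^2/\kappa$,
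$$W(z)^2e^{-V(z)}\cdot e^{-V(z')}\le e^{\Lambda^2/\kappa}\big(W(w)e^{-V(w)}\big)^2 .$$
Extend the three functions by zero outside $B$ and apply the Pr\'ekopa--Leindler inequality.
\end{proof}

\section{Proof of Theorem \ref{main}}

Throughout this section, $\tau=\beta n/p_1$.

\subsection{Proof of the efficiency of $F_n$}\label{upper}
Fix $0<\delta<1\wedge(x-1)$. On the convex set $B_\delta$ the density of $\mu$ is $e^{-V}$, where
$$V(z)=\text{const}+\sum_iU(z_i)-\beta\sum_{i<j}\log(z_j-z_i).$$
Each term $-\log(z_j-z_i)$ is convex, a fact often exploited for log-gases (see \cite{CL,BKM,Johnston}). So by \eqref{U} we may take $\kappa=(r_1-1)/(1+\delta)^2$ in Lemma \ref{holder}. Since $|\partial_i\log W|=\beta/(x-z_i)$, we may take $\Lambda=\beta\sqrt n/(x-1-\delta)$. Lemmas \ref{reduce} and \ref{holder} give
$$R_n\sim\frac{M_2(\delta)}{M_1(\delta)^2}\le\frac{e^{\Lambda^2/\kappa}}{\mu(B_\delta)} .$$
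Now $\mu(B_\delta)\to1$ by Lemma \ref{confine}, and $r_1-1\sim\beta p_1/2$. Therefore
\begin{equation}\label{up}
0\le\log R_n\le\Big(\frac{2(1+\delta)^2}{(x-1-\delta)^2}+o(1)\Big)\tau+o(1).
\end{equation}

All three efficiency statements follow from \eqref{up}. First, $\tau\le\beta n=o(\gamma)$, so $\log R_n=o(\gamma)$. Lemma \ref{confine} with $m=n$ gives $P_n\le e^{-c\gamma}$. Hence
$$\log\mathbb E^L[F_n^2]=2\log P_n+\log R_n\sim2\log P_n,$$
which is assertion (1). Second, $R_n$ is bounded if $\tau$ is. Third, $R_n\to1$ if $\tau\to0$. In that case \eqref{tv} follows as in \cite[Section 5.1]{MW}: the conditional law has density $F_n/P_n$ with respect to $L$, so the supremum in \eqref{tv} is at most
$$\mathbb E^L\big|1-F_n/P_n\big|\le\sqrt{R_n-1}\longrightarrow0 .$$

\subsection{Proof of the matching lower bound}\label{lower}
Fix $\delta>0$ with $2\delta<1\wedge(x-1)$. Put $\theta=2/(x-1)$ and $s=\theta/p_1$, and let $f$ be the density of $\mu$. Since $s\to0$, both dilates $e^{\pm s}B_\delta$ lie in $B_{2\delta}$ for large $n$. The Jacobians of the two dilations have product $1$, and $\int f=1$. So the Cauchy--Schwarz inequality gives
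\begin{equation}\label{cs}
\Big(\int_{B_\delta}W(e^{-s}z)\sqrt{f(e^{-s}z)f(e^sz)}\dd z\Big)^2\le M_2(2\delta).
\end{equation}
We compare the integrand with $W(z)f(z)$. Uniformly on $B_\delta$,
$$\frac{W(e^{-s}z)}{W(z)}=\prod_{i=1}^{n-1}\Big(1+\frac{(1-e^{-s})z_i}{x-z_i}\Big)^\beta\ge\exp\Big\{\Big(\frac{1-\delta}{x-1+\delta}+o(1)\Big)\beta ns\Big\}.$$
In $f$, the factors $(z_j-z_i)^\beta$ and $z_i^{r_1-1}$ are homogeneous, so they cancel in the next ratio. Using $q\to0$ and $q(r_2-1)\sim\gamma$, we get, again uniformly on $B_\delta$,
$$\frac{f(e^{-s}z)f(e^sz)}{f(z)^2}=\prod_{i=1}^{n-1}\Big(1-\frac{2(\cosh s-1)qz_i}{(1-qz_i)^2}\Big)^{r_2-1}\ge\exp\big\{-(1+\delta+o(1))\gamma ns^2\big\}.$$
Here $\beta ns=\theta\tau$ and $\gamma ns^2=\theta^2\tau/2$. By Lemma \ref{reduce}, $R_n\sim M_2(2\delta)/M_1(\delta)^2$. Hence \eqref{cs} yields
\begin{equation}\label{low}
\log R_n\ge\Big(\frac{2\theta(1-\delta)}{x-1+\delta}-\frac{(1+\delta)\theta^2}2+o(1)\Big)\tau+o(1).
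\end{equation}
As $\delta\downarrow0$, the constants in \eqref{up} and \eqref{low} both tend to $2/(x-1)^2$. Since $R_n$ does not depend on $\delta$, this proves \eqref{formula}. The ``only if'' parts of (2) and (3) are immediate from \eqref{formula}. \qed

\begin{rmk}[The Laguerre ensemble]
Take $U(y)=\gamma(y-1)-(r_1-1)\log y$ on $(0,\infty)$, keep $\rho=\gamma(1-1/x)$, and replace the endpoint $1/q$ by $\infty$. Then \eqref{U} still holds, so Sections \ref{lemmas} and \ref{upper} apply unchanged. Up to scaling, this is the estimator of \cite[Algorithm 1]{JLX} for the $\beta$-Laguerre ensemble with parameters $n$ and $p_1$. For fixed $\beta$, it therefore satisfies $R_n\to1$ and the analogue of \eqref{tv} whenever $n\ll p_1$. Theorem 2(i) of \cite{JLX} requires $n^{5/3}\ll p_1$, and Remark 3 there anticipates the extension to $p_1$ of order $n^{1+\varepsilon}$.
\end{rmk}

\end{document}
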